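# Constructing Big Trees with Short Branches: the Optimal Order of the Sequence Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Cavender-Farris trees with $n$ leaves and mutation probabilities in $[f,g]$, Erdős, Steel, Székely and Warnow proved that sequences of length $O(f^{-2}(1-2g)^{-4\,depth}\log n)$ suffice to recover the topology. Later methods remove the depth from this bound when the branches are short enough, but keep the factor $f^{-2}$. We consider trees in which $g$ is at most a small absolute constant, and give a polynomial time method which needs only $O((f+g^2)f^{-2}\log n)$ sites, whatever the depth. This is the best possible order in the worst case. When in addition $f\ge g^m$ for a fixed $m$, the method is optimal up to a constant factor on *every individual tree*, among methods which may decline to answer but return a wrong tree with probability at most $1/n$. The optimal length is given by an explicit formula in the probabilities of the site patterns.

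## 1 Introduction

A method for inferring evolutionary trees is useful only if it works on sequences of the lengths that can be collected. Erdős, Steel, Székely and Warnow [5] made this requirement quantitative. Their main theorem (Theorem 12 of [5]) concerns the Cavender-Farris model with mutation probabilities in $[f,g]$, where $g$ is bounded away from $1/2$. It states that the Short Quartet Method (SQM) recovers a binary tree $T$ with probability $1-o(1)$ from $k$ sites, provided that

$$k>\frac{c\,\log n}{(1-\sqrt{1-2f})^2\,(1-2g)^{4\,depth(T)}}. \tag{1}$$

Besides $\log n$, this bound contains a factor exponential in the depth and a factor of order $f^{-2}$.

Subsequent work has concentrated on the depth. Below the Kesten-Stigum threshold, that is, when $2(1-2g)^2>1$, Mossel [10] removed the depth factor for balanced trees by estimating ancestral sequences. He also showed that polynomial lengths are needed above the threshold. Daskalakis, Mossel and Roch [4] treated all tree shapes below the threshold. If the edge lengths are multiples of $\Delta$, their method needs $O(\log n/\min(f,\Delta)^2)$ sites. Mihaescu, Hill and Rao [9] gave a faster method, whose guarantee again scales as $f^{-2}$. Under related discretization assumptions, Roch [12] obtained short sequence guarantees for a distance method, and Roch and Sly [13] for maximum likelihood.

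The factor $f^{-2}$ is necessary when one edge shrinks while the others stay fixed [14]. However, (1) allows both $f$ and $g$ to tend to zero, and one of the two ranges examined in [5] is of this kind. Here there is reason to expect less. For four taxa with equal pendant edges, the order $(f+g^2)/f^2$ can be read from the calculations of Fischer and Steel [6]. In a model without homoplasy, the dependence on $f$ is $1/f$ [11]. Moreover, a bound in terms of $f$ and $g$ alone does not tell us how hard a particular tree is.

Our results are as follows. The first three assume that $g\le g_0$, where $g_0$ is an absolute constant.

- We show that a greedy closure of the sequences under majorities of three yields a good estimator of the root state of every clade, from $O(g^{-1}\log n)$ sites. No lower bound or discretization of the edge lengths is needed.
- We give a polynomial time method, the *Short Window Method*, which recovers $T$ from $O((f+g^2)f^{-2}\log n)$ sites. This improves on $f^{-2}\log n$ by a factor which can be as large as $1/f$.
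- We define an explicit quantity $K(T)$, which can be much smaller than $(f+g^2)/f^2$. If $f\ge g^m$ for a fixed $m$, the method needs only $O(K(T)\log n)$ sites and still runs in polynomial time.
- We prove that the first of these lengths is optimal in the worst case among all methods. The second is optimal on each tree among methods which return a wrong tree with probability at most $1/n$.

We take $g_0=10^{-6}$, and have not tried to optimize this constant or the large exponent of the running time. We claim no upper bound for $g>g_0$. In that range, Theorem 16 shows that the worst case dependence on $f$ cannot be improved.

## 2 Basics

Let $T$ be a binary tree with leaf set $[n]$, where $n\ge4$. At each site, every vertex $v$ has a state $\sigma_v\in\{\pm1\}$. The state at the root is uniform, and the state changes across the edges $e$ independently, with probabilities $p_e\in(0,1/2)$. The $k$ sites are independent and identically distributed, and only the leaves are observed.

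From now on $g$ is the largest $p_e$, and $f$ is the smallest $p_e$ on an internal edge. Put
$$\rho_e=\frac{p_e}{1-p_e},\qquad \ell_e=-\tfrac12\ln(1-2p_e)\ge p_e .$$
Let $d$ be the path metric with edge lengths $\ell_e$. Two vertices at distance $d$ disagree with probability $(1-e^{-2d})/2$, which lies between $d-d^2$ and $d$. Throughout, $0<\delta<1/4$.

**Definition 1.** Deleting an edge of $T$ leaves two subtrees, called *clades* (the *edi*-subtrees of [5]). The deleted edge is the *stem* of each, and its endpoint in a clade is the *root* of that clade. We identify a clade with its leaf set. There are $4n-6$ clades, and each one which is not a leaf is the union of two *children*. A $\pm1$-valued function of the leaf states is *odd* if it changes sign when all the states do. It is *supported in* $X$ if it reads only leaves of $X$.

We will often use the following observation. If $\phi$ is odd and supported in a clade with root $x$, then $\phi\sigma_x$ is determined by the mutations inside that clade. Hence it is independent of all other mutations.

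**Definition 2.** A site *displays* an internal edge $e$ if the leaves on one side of $e$ all have one state, and those on the other side all have the opposite state. Put
$$\pi_e=\frac{\Pr(\text{a site displays } e)}{\Pr(\text{all leaves agree at a site})},\qquad K(T)=\max_e\frac{\pi_e}{p_e^2},\qquad K_m(T)=\max_e\frac{\pi_e+g^m}{p_e^2},$$
where the maxima are over internal edges.

A site may display $e$ because $e$ mutated, or because several other edges did. The next lemma separates these two contributions.

Write $a\oplus b=(a+b)/(1+ab)$. This operation is associative and commutative. For $a,b\ge0$ we have $a\oplus b\le a+b$, and for $a,b\in[0,1]$ we have $\max(a,b)\le a\oplus b\le1$. For $a\in[0,1]$, the map $b\mapsto a\oplus b$ is nondecreasing, concave and 1-Lipschitz on $[0,\infty)$.

Let $X$ be a clade with root $x$, and let $F$ be a nonempty set of odd functions supported in $X$. Define
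$$s(X,F)=\frac{\Pr(\phi=-\sigma_x\text{ for all }\phi\in F)}{\Pr(\phi=\sigma_x\text{ for all }\phi\in F)}.$$
Define $r(X,F)$ in the same way, with the other end of the stem in place of $x$. When $F$ consists of all the leaf states of $X$, we write $s(X)$ and $r(X)$.

**Lemma 3.** *Let $X$ and $Y$ be the two clades with stem $e$.*

(i) *We have $r(X,F)=\rho_e\oplus s(X,F)$. If $F_1,F_2$ are supported in the children $X_1,X_2$ of $X$, then $s(X,F_1\cup F_2)=r(X_1,F_1)\,r(X_2,F_2)$.*

(ii) *Let $F,F'$ be supported in $X,Y$. The probability that $F$ and $F'$ are each unanimous with opposite values, divided by the probability that $F\cup F'$ is unanimous, is $\rho_e\oplus s(X,F)\oplus s(Y,F')$. In particular, for internal $e$,*
$$\max(\rho_e,s(X),s(Y))\le\pi_e=\rho_e\oplus s(X)\oplus s(Y). \tag{2}$$

(iii) *If $g\le1/8$, then $r(X)\le2g$, and $p_e\le\pi_e\le2p_e+8g^2$ for internal $e$.*

*Proof.* Let $p=p_e$, and let $a_\pm$ be the probability that all of $F$ equals $\pm\sigma_x$. At the other end of the stem these probabilities become $(1-p)a_\pm+pa_\mp$. This gives the first formula of (i), and the second follows from independence.

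Define $b_\pm$ likewise for $F'$. Then $F\cup F'$ is unanimous with probability
$$(1-p)(a_+b_++a_-b_-)+p(a_+b_-+a_-b_+).$$
Exchanging $p$ and $1-p$ gives the other probability in (ii). Since $s=0$ at a leaf, (i) shows that all $s(X)$ and $r(X)$ lie in $[0,1]$, and (2) follows.

Finally, induction gives $r(X)\le\rho_e+4g^2\le2g$, and (iii) follows from (2). ∎

In particular, $K(T)\ge1/f\ge1/g$.

## 3 The Short Window Method

We divide the sites into two halves of $k'=\lfloor k/2\rfloor$ sites each. The first half is used to find estimators of ancestral states. The second half is used to assemble the clades from the leaves inward. As in [5], a proposed union of two clades is rejected when it has an *anti-witness*. Our anti-witnesses involve small sets of estimators, called windows, in place of quartets of leaves.

### 3.1 Median closure

Recursive majority was used to estimate ancestral states by Mossel [10], and adjoining medians of nearby sequences is the idea behind the median-joining networks of Bandelt, Forster and Röhl [1]. The difficulty here is that the same sites decide which majorities are formed at every level. The separation rule below makes these decisions independent in different branches of the tree.

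**Definition 4.** A *probe* is either a leaf state or the majority of three probes, called its *members*. Thus a probe is an odd function. Its *support* is the set of leaves used in its construction. The *location* of a leaf probe is that leaf, and the location of a majority is the median in $T$ of the locations of its members. Locations are used only in the analysis.

Let $H(\cdot,\cdot)$ denote the fraction of sites in the first half at which two probes or states differ. The *median closure at scale $L$* is computed as follows.

- List the $n$ leaf probes in order.
- Call a triple of listed probes, with majority $\psi$, *open* if
  - (a) $H(\psi,\phi)\le1.5L$ for each $\phi$ in the triple, and
  - (b) $H(\psi,\phi)\ge L$ for every listed $\phi$.
- While the list has fewer than $2n$ entries and some triple is open, append the majority of the first open triple. Triples are ordered lexicographically by their positions in the list.

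**Theorem 5.** *There is an absolute constant $C_1$ with the following property. Suppose that $L\le L_0:=10^{-4}$, that $\ell_e\le L/10$ for every edge, and that $k'\ge C_1L^{-1}\ln(n/\delta)$. Then with probability at least $1-\delta/2$ both of the following hold.*

(i) *For all vertices $u,v$,*
$$\big|\min(H(\sigma_u,\sigma_v),4L)-\min(d(u,v),4L)\big|\le L/100. \tag{3}$$

(ii) *For every clade $X$, the closure contains a probe $\phi_X$ supported in $X$ which, at a fresh site, differs from the root state of $X$ with probability at most $4L$.*

*Proof.* Put $\eta=L/100$.

*Step 1: a good event.* A *branch* at an internal vertex $v$ is a component of $T-v$. The *confined run* in such a branch is the median closure started from the leaves of that branch alone, with one change: a triple may be chosen only if its majority is located at distance at least $L/2$ from $v$. Consider (3) together with the following two statements.

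(A) If vertices $a,b,c$ have pairwise distances at most $4L$ and median $v$, then $H(\mathrm{Maj}(\sigma_a,\sigma_b,\sigma_c),\sigma_v)\le\eta$.

(B) If $\phi,\phi'$ come from the confined runs in two different branches at $v$, and $H(\phi,\sigma_v),H(\phi',\sigma_v)\le2L$, then $\phi=\phi'\ne\sigma_v$ at no more than $\eta k'/3$ sites of the first half.

The number $\min(\Pr(\sigma_u\ne\sigma_v),4L)$ is within $16L^2\le\eta/2$ of $\min(d(u,v),4L)$. The majority in (A) errs only if two of three edge-disjoint paths change state, which has probability at most $48L^2\le\eta/2$. By Chernoff's bounds, each instance of (3) or (A) fails with probability at most $2e^{-ck'L}$, for an absolute $c>0$.

For (B), fix $v$, the two branches, and a position in each of the two lists. Let $U,U'$ be the sets of sites at which the probes in these positions differ from $\sigma_v$. A set is taken to be empty if the position is never filled.

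Probes are odd, so a confined run is unchanged when all states at a site are multiplied by $\sigma_v$. Hence $U$ is a function of the mutations in its branch and on the edge joining that branch to $v$. It follows that $U$ and $U'$ are independent. Permuting the sites changes no decision of a confined run, and so it permutes $U$ and $U'$. Thus, given their sizes, $U$ and $U'$ are independent uniformly random sets. If both sizes are at most $2Lk'$, then with $j=\lceil\eta k'/3\rceil$,
$$\Pr(|U\cap U'|\ge j)\le\binom{|U|}{j}(2L)^j\le(1200\,eL)^j\le2^{-j}.$$

There are $O(n^3)$ instances in all. So for large $C_1$, statements (3), (A) and (B) all hold with probability at least $1-\delta/2$. Assume that they do.

*Step 2: distances between probes.* Call a probe located at $u$ *accurate* if $H(\phi,\sigma_u)\le\eta$. Suppose that all listed probes are accurate. If a triple satisfies (a), then by (3) its locations have pairwise distances at most $3.03L$.

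Consider any triple whose locations have pairwise distances at most $4L$, with majority $\psi$ located at $v$. By (A), $H(\psi,\sigma_v)\le4\eta$. Therefore, for every listed $\phi$, located at $u$ say,
$$\big|\min(H(\psi,\phi),4L)-\min(d(v,u),4L)\big|\le0.06L. \tag{4}$$
If the triple is open, then $v$ is at distance at least $0.94L$ from every listed location, and at most $1.56L$ from those of the triple. In particular, $v$ is an internal vertex, and the triple is located in its three different branches.

*Step 3: every probe is accurate.* The leaf probes are accurate. Suppose that the current list is accurate, and that $\psi$, located at $v$, is appended. Earlier probes in different branches at $v$ are at distance at least $1.88L>1.56L$. So every earlier majority is located in the same branch as its members, and by induction it is supported in that branch.

Fix a branch $B$ at $v$. We claim that the earlier probes located in $B$ form an initial segment of the confined run in $B$. Suppose that the two lists agree up to a moment when the real run appends one of these probes, using a triple $\tau$. Then $\tau$ is open and permitted in the confined run.

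Suppose that a preceding triple $\tau'$ were also open and permitted there. Its majority would be located at distance at least $0.5L+0.94L$ from every probe then listed outside $B$. By (4), condition (b) would hold for those probes too. So $\tau'$ would be open in the real run, contrary to the choice of $\tau$. This proves the claim.

The three members of $\psi$ therefore come from the three confined runs at $v$. Each differs from $\sigma_v$ on a fraction at most $1.5L+4\eta\le2L$ of the sites. Applying (B) to the three pairs shows that $\psi$ is accurate.

The same induction shows that, at a fresh site, each probe differs from the state at its location with probability at most $\eta$. Indeed, the members of $\psi$ differ from $\sigma_v$ independently, each with probability at most $1.57L$, and $3(1.57L)^2\le\eta$.

*Step 4: every vertex is within $1.06L$ of a location.* The locations are distinct and $T$ has $2n-2$ vertices, so the run ends with no open triple. Call a vertex *covered* if it is within $1.06L$ of a location. Root $T$ at a leaf, and suppose that $v$ is an uncovered vertex as many edges from the root as possible.

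The children of $v$ are covered. So is its parent, or its sibling, or a child of its sibling. Thus each branch at $v$ contains a covered vertex within $0.3L$ of $v$. A location which covers such a vertex lies in the same branch, since otherwise it would cover $v$. We obtain three probes, located in different branches within $1.36L$ of $v$. By (4) they form an open triple, a contradiction.

*Step 5: probes for clades.* Let $X$ have root $x$. By Step 3, it suffices to find a probe supported in $X$ and located within $3.12L$ of $x$. Note that a probe is located in the subtree spanned by its support.

Suppose that some support meets both $X$ and its complement, and take the first probe with such a support. One of its members is supported in $X$ and another in the complement. The path between their locations passes through $x$ and has length at most $3.12L$, so the first of these members will do.

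Otherwise, every probe located in $X$ is supported in $X$. If $X$ has a leaf within $1.06L$ of $x$, take that leaf. If not, choose a vertex $y$ of $X$ with $1.06L<d(x,y)\le1.16L$. A probe which covers $y$ is located in $X$, within $2.22L$ of $x$. ∎

### 3.2 Anti-witnesses

Fix an integer $m\ge2$ and a family of at most $n^4$ probes, chosen using only the first half of the sites. In this subsection, probabilities and empirical means refer to the second half. Put
$$w=32m,\qquad \varepsilon=\frac{\ln(12n^{5w}/\delta)}{k'}.$$

A *window* is a set $W$ of between $2$ and $w$ probes. A *pattern* is a subset of $W$, identified with its complement. Patterns form a group under symmetric difference, which we write additively. Its characters are $\chi_S(t)=(-1)^{|S\cap t|}$, where $S$ runs over the subsets of $W$ of even size. We write $\mathrm{av}_S$ for the average over these subsets.

At a site, the probes with value $-1$ form a random pattern $\xi$. Let $\mu_S=\mathbb E\chi_S(\xi)$ and $\mu=\min_S\mu_S$. When $\mu>0$ and $t\neq0$, define
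$$\Lambda=\mathrm{av}_S\,\chi_S(t)\ln\mu_S,\qquad \Psi(\xi)=\mathrm{av}_S\,\frac{\chi_S(t+\xi)}{\mu_S},\qquad V=\mathbb E\,\Psi(\xi)^2 .$$
A hat denotes the same quantity computed from the empirical distribution of $\xi$.

The number $\Lambda$ is an entry of the Hadamard conjugation of Hendy and Penny [7], whose sampling variance was studied in [15]. We apply it to probes, which need not evolve on a tree.

**Definition 6.** The pair $(W,t)$ is *significant* if
$$\hat\mu\ge8\sqrt\varepsilon\qquad\text{and}\qquad\hat\Lambda>2\sqrt{\hat V\varepsilon}+23\varepsilon/\hat\mu^2 .$$
It is an *anti-witness* to a leaf set $Z$ if, in addition, every probe of $W$ is supported in $Z$ or in its complement, and $t$ separates some two probes of the first kind and some two of the second kind. Disjoint leaf sets $A,B$ are *close* if some probe supported in $A$ and some probe supported in $B$ have a product with empirical mean at least $3/4$.

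**Lemma 7.** *With probability at least $1-\delta/2$, the following hold for all $W$, $S$ and $t\neq 0$.*

(i) $|\hat\mu_S-\mu_S|\le2\sqrt\varepsilon$.

(ii) *If $(W,t)$ is significant, then $\mu>0$ and $\Lambda>0$.*

(iii) *If $\mu\ge10\sqrt\varepsilon$ and $\Lambda>4\sqrt{V\varepsilon}+120\varepsilon/\mu^2$, then $(W,t)$ is significant.*

*Proof.* When $\mu>0$, we have $\mathbb E\Psi=\mathrm{av}_S\chi_S(t)=0$, $|\Psi|\le1/\mu$ and $\mathbb E\Psi^4\le V/\mu^2$. Write a bar for an empirical mean. By the inequalities of Hoeffding and Bernstein [2, Chapter 2], each instance of (i) and of
$$|\overline\Psi|\le2\sqrt{V\varepsilon}+\varepsilon/\mu,\qquad |\overline{\Psi^2}-V|\le2\sqrt{V\varepsilon}/\mu+\varepsilon/\mu^2 \tag{5}$$
fails with probability at most $2e^{-k'\varepsilon}$. There are at most $3n^{5w}$ instances, so all hold with probability at least $1-\delta/2$.

Suppose that they hold and that $\hat\mu\ge8\sqrt\varepsilon$. Then $\mu\ge3\hat\mu/4$, and $|\hat\mu_S/\mu_S-1|\le2\sqrt\varepsilon/\mu\le1/3$. Since $|\ln(1+x)-x|\le x^2$ in this range,
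$$|\hat\Lambda-\Lambda|\le|\overline\Psi|+4\varepsilon/\mu^2\le2\sqrt{V\varepsilon}+9\varepsilon/\hat\mu^2 .$$

The second inequality of (5) gives $\big|(\overline{\Psi^2})^{1/2}-\sqrt V\big|\le3\sqrt\varepsilon/\mu$. Also $|\hat\Psi-\Psi|\le2\sqrt\varepsilon/(\mu\hat\mu)$ pointwise. Hence $|\sqrt{\hat V}-\sqrt V|\le7\sqrt\varepsilon/\hat\mu^2$. So $|\hat\Lambda-\Lambda|$ is at most the threshold in Definition 6, which proves (ii).

If $\mu\ge10\sqrt\varepsilon$, then $\hat\mu\ge0.8\mu\ge8\sqrt\varepsilon$. The threshold is then at most $2\sqrt{V\varepsilon}+37\varepsilon/\hat\mu^2\le2\sqrt{V\varepsilon}+60\varepsilon/\mu^2$. Under the hypothesis of (iii), $\Lambda$ exceeds twice the threshold, so $\hat\Lambda$ exceeds the threshold. ∎

The next lemma is an invariant of the kind introduced by Cavender and Felsenstein [3]. It holds however the probes on either side overlap, so we never have to decide which probes are good.

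**Lemma 8.** *If the conclusions of Lemma 7 hold, then no clade has an anti-witness.*

*Proof.* Suppose that $(W,t)$ is an anti-witness to a clade $Z$ with root $z$. Then $\mu>0$ and $\Lambda>0$. Let $W_1$ be the set of probes of $W$ supported in $Z$, and let $W_2=W\setminus W_1$.

The families $(\phi\sigma_z)_{\phi\in W_1}$ and $(\phi\sigma_z)_{\phi\in W_2}$ are independent. Hence, for even $S$, we have a factorization $\mu_S=a(S\cap W_1)\,b(S\cap W_2)$, and
$$\ln\mu_S=\ln|a(S\cap W_1)|+\ln|b(S\cap W_2)|.$$
Choose $\phi,\phi'\in W_2$ separated by $t$. Replacing $S$ by $S\triangle\{\phi,\phi'\}$ negates $\chi_S(t)$ and preserves the first term, so that term contributes zero to $\Lambda$. By symmetry, so does the second. Thus $\Lambda=0$, a contradiction. ∎

When a window does evolve on a tree, the variance $V$ is controlled by the probability of the single pattern $t$. This is the source of the improvement in $f$.

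**Lemma 9.** *Suppose that $\xi=\sum_j\beta_jt_j$, where the $t_j$ are fixed patterns and the $\beta_j\in\{0,1\}$ are independent with means $q_j<1/2$. Let $P$ be the law of $\xi$, and put $\Theta=\prod_j(1-2q_j)$ and $J_j=-\frac12\ln(1-2q_j)$. Then for $t\ne0$,*
$$\mu\ge\Theta,\qquad \Lambda=\sum_{j:\,t_j=t}J_j,\qquad V\le P(t)/\Theta^2 .$$

*Proof.* We have $\ln\mu_S=\sum_jJ_j(\chi_S(t_j)-1)$. This gives the first assertion, and the second follows by orthogonality of characters. Next,
$$\frac1{\mu_S}=\frac1\Theta\prod_j\big(1-q_j-q_j\chi_S(t_j)\big).$$
Expand this product and average against $\chi_S(t+\xi)$. Up to sign, the surviving terms are the probabilities of the vectors $\beta$ which produce the pattern $t+\xi$. Hence $|\Psi(\xi)|\le P(t+\xi)/\Theta$.

We now use the Griffiths-Kelly-Sherman inequality [8]. For $\tau\in\{\pm1\}^N$, write $\tau_A=\prod_{i\in A}\tau_i$. The inequality states that if $\tau$ has law proportional to $\exp(\sum_AJ_A\tau_A)$ with all $J_A\ge0$, then $\langle\tau_A\tau_B\rangle\ge\langle\tau_A\rangle\langle\tau_B\rangle$, where the brackets denote expectation.

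Fix a probe $\phi_0\in W$. Encode an even set $S$ by the signs $\tau_\phi$, $\phi\neq\phi_0$, where $\tau_\phi=-1$ exactly when $\phi\in S$. Represent each pattern by its side avoiding $\phi_0$. Then $\chi_S(\xi)=\tau_\xi$, and the law proportional to $\mu_S$ has the required form. By Fourier inversion, $\langle\tau_\xi\rangle=P(\xi)/P(0)$. Therefore $P(\xi)P(t+\xi)\le P(0)P(t)$, and
$$V\le\Theta^{-2}\sum_\xi P(\xi)P(t+\xi)^2\le\Theta^{-2}P(t).\qquad∎$$

### 3.3 Short windows

The ratio $\pi_e$ involves all $n$ leaves. We show that $O(m)$ probes near $e$ do almost as well. In this subsection $g\le g_0=10^{-6}$ and $\gamma=10\sqrt g$, so that $\gamma^{4m}\le g^m$.

A *frontier* of a clade $X$ is either $\{X\}$ or a union of frontiers of its two children. To *equip* a frontier is to choose, for each element $Y$, a set $F_Y$ of probes supported in $Y$ with $r(Y,F_Y)\le\gamma^2$. If $Y$ is a leaf, we require $F_Y$ to consist of that leaf.

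**Lemma 10.** *For every clade $X$ and real $x\ge2$, there is a frontier of size $N\le2x-2$ such that, however it is equipped, $F=\bigcup_YF_Y$ satisfies*
$$r(X,F)\le(1+\gamma)^{N-1}\max(r(X),\gamma^x).$$

*Proof.* We use induction on the size of $X$. If $X$ is a leaf or $x=2$, take $\{X\}$.

Otherwise let $X_1,X_2$ be the children, and write $r(X_i)=\gamma^{\nu_i}$. Lemma 3(iii) gives $\nu_i\ge2$. Choose $x_i\in[2,\nu_i]$ with
$$x_1+x_2=\min\big(\nu_1+\nu_2,\ \max(4,x+1)\big),$$
and join the frontiers for $(X_1,x_1)$ and $(X_2,x_2)$. If $x\le3$, then $x_1=x_2=2$ and $N=2$. If $x>3$, then $N\le2(x+1)-4$. In both cases $N\le2x-2$.

By Lemma 3(i),
$$s(X,F)\le(1+\gamma)^{N-2}\gamma^{x_1+x_2}\le(1+\gamma)^{N-2}\max(s(X),\gamma^{x+1}).$$
The concavity and Lipschitz properties of $\oplus$ now give $r(X,F)\le(1+\gamma)^{N-2}(r(X)+\gamma^{x+1})$, which implies the claim. ∎

In the following proof we treat the error of a probe as an extra edge of the tree, as in [4, 10].

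**Lemma 11.** *Suppose that the family contains all leaf probes, and contains for every clade $X$ a probe $\phi_X$ supported in $X$ which differs from the root state with probability at most $81g$. Suppose that the conclusions of Lemma 7 hold, and that*
$$\varepsilon\le\frac{e^{-352m\sqrt g}}{1200\,K_m(T)}. \tag{6}$$
*If $A,B$ are disjoint close clades, and $A\cup B$ is neither a clade nor $[n]$, then $A\cup B$ has an anti-witness.*

*Proof.* Let $a,b$ be the roots of $A,B$. By closeness and Lemma 7(i), some probes $\phi,\phi'$ supported in $A,B$ satisfy
$$\tfrac12\le\mathbb E[\phi\phi']=\mathbb E[\phi\sigma_a]\;e^{-2d(a,b)}\;\mathbb E[\phi'\sigma_b].$$
Hence $e^{-2d(a,b)}\ge1/2$.

The path from $a$ to $b$ has at least two interior vertices. With none, $A\cup B$ would be $[n]$, and with one it would be a clade. Let $u,v$ be the first two, and let $e=uv$. Let $A',B'$ be the clades hanging off the path at $u,v$, and let $B^+\supseteq B$ be the clade beyond $v$. Thus $A,A'$ lie on one side of $e$, and $B',B^+$ on the other.

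Apply Lemma 10 with $x=4m$ to these four clades. Equip each frontier element $Y$ with $\{\phi_Y\}$, using the leaf itself when $Y$ is a leaf. We make one exception. If an element $Y$ strictly contains $B$, let $Y'$ be its child disjoint from $B$, and use $\{\phi_{Y'},\phi_B\}$.

In the exceptional case, $\phi_B$ is positively correlated with the root state of $Y$. So it contributes a factor at most $1$ in Lemma 3(i). In every case, therefore,
$$r(Y,F_Y)\le\frac{2g}{1-g}+\frac{81g}{1-81g}\le\gamma^2 .$$

The chosen probes form a window $W$ of size at most $4(8m-2)+1\le w$. Let $t$ be the pattern induced by $e$. Every probe of $W$ is supported in $A\cup B$ or in its complement. The pattern $t$ separates the probes in $A$ from those in $B$, and the probes in $A'$ from those in $B'$. It remains to show that $(W,t)$ is significant.

The probes lie in disjoint clades, so Lemma 9 applies. Its independent variables are the errors of the probes and the mutations on the edges joining the roots of their clades. Apart from a subpath of the path from $a$ to $b$, there are at most $2w$ such edges. Hence
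$$\mu\ge\Theta\ge\tfrac12(1-2g)^{2w}(1-162g)^w\ge\tfrac12e^{-200wg},\qquad \Lambda\ge\ell_e\ge p_e .$$

Let $X$ be either side of $e$, and let $F$ be the set of chosen probes in $X$. Lemmas 3(i) and 10 give $s(X,F)\le(1+\gamma)^w\max(s(X),g^m)$. Lemma 3(ii) then gives
$$P(t)\le P(t)/P(0)\le3(1+\gamma)^w(\pi_e+g^m).$$

Condition (6) implies that $\varepsilon\le\Theta^2/\big(300(1+\gamma)^wK_m(T)\big)$. Using $V\le P(t)/\Theta^2$ and $K_m(T)\ge(\pi_e+g^m)/p_e^2\ge1/p_e$, we obtain
$$\mu\ge10\sqrt\varepsilon,\qquad4\sqrt{V\varepsilon}\le0.4p_e,\qquad120\varepsilon/\mu^2\le0.4p_e .$$
By Lemma 7(iii), $(W,t)$ is significant. ∎

### 3.4 The entire method

Fix an absolute constant $\varepsilon_0\le1/100$, small enough that $\varepsilon\le\varepsilon_0$ implies $k'\ge C_1L_0^{-1}\ln(n/\delta)$. The Short Window Method is given $m$, $\delta$ and the sequences. It does not need $f$ or $g$.

- If $k<2$ or $\varepsilon>\varepsilon_0$, return *fail*.
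- Let $H^*$ be the largest value of $H$ between two leaves. Compute the median closure at scale $L_0$, and at every scale $2^{-j}L_0$, $j\ge1$, which lies in $[H^*/n,\,25H^*]$. Pool the resulting probes. There are at most $2n(\log_2(25n)+2)\le n^4$ of them.
- Let $\mathcal C$ consist of the $n$ singletons. As long as possible, add to $\mathcal C$ a new set $A\cup B\ne[n]$, where $A,B\in\mathcal C$ are disjoint and close and $A\cup B$ has no anti-witness. If $|\mathcal C|$ ever exceeds $4n-6$, return *fail*.
- If $\mathcal C$ is the set of clades of a binary tree, return that tree. Otherwise return *fail*.

Our main theorem follows. We count real arithmetic operations, logarithms and square roots at unit cost.

**Theorem 12.** *There is an absolute constant $C$ with the following property. Let $m\ge2$ be an integer, and let $k$ sites evolve under the Cavender-Farris model on a binary tree $T$ with $g\le g_0$. The Short Window Method runs in time $n^{O(m)}k$, and:*

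(i) *For every $k$, it returns a tree other than $T$ with probability at most $\delta$.*

(ii) *It returns $T$ with probability at least $1-\delta$ if*
$$k\ \ge\ C\,e^{Cm\sqrt g}\,\Big(m\ln n+\ln\frac1\delta\Big)\ \max_{e\ \mathrm{internal}}\frac{\pi_e+g^m}{p_e^2}. \tag{7}$$

*Proof.* The closures take time $n^{O(1)}k$. There are $n^{O(m)}$ windows, and each is processed in time $2^{O(m)}k$. The family $\mathcal C$ has $O(n)$ members throughout. This gives the running time.

(i) We may assume that $\varepsilon\le\varepsilon_0$. With probability at least $1-\delta$, the conclusions of Theorem 5 at scale $L_0$ and of Lemma 7 both hold.

The probes of the two children of a clade then have correlation at least $(1-8L_0)^2(1-2g)^2>0.99$. So the two children are close, by Lemma 7(i). By Lemma 8, their union has no anti-witness. By induction on size, $\mathcal C$ eventually contains all $4n-6$ clades of $T$, unless the method fails first. Hence the output is $T$ or *fail*.

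(ii) Let $\ell=\max_e\ell_e$, and let $L$ be the smallest number of the form $2^{-j}L_0$ which is at least $10\ell$. Then $L<20\ell$, so $4L\le81g$. Recall that $K_m(T)\ge1/g\ge1/L$. For large $C$, condition (7) therefore implies (6), the bound $\varepsilon\le\varepsilon_0$, and the hypothesis of Theorem 5 at scale $L$. The conclusions of that theorem and of Lemma 7 hold together with probability at least $1-\delta$.

Applying (3) to two leaves separated by the longest edge gives $H^*\ge\ell-L/100\ge L/25$. Applying (3) to each edge of a path gives $H^*\le nL$. So the method uses the scale $L$, and its family satisfies the hypothesis of Lemma 11.

By that lemma, only clades are ever added to $\mathcal C$. By the argument for (i), every clade is added. Thus the method returns $T$. ∎

## 4 Analysis of the Short Window Method

The parameter $m$ trades running time against sequence length. We record three choices.

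**Corollary 13.** *Suppose that $g\le g_0$. Each of the following lengths suffices for the Short Window Method to return $T$ with probability at least $1-\delta$.*

(a) *With $m=2$, in polynomial time:*
$$k=O\Big(\frac{f+g^2}{f^2}\,\ln\frac n\delta\Big).$$

(b) *If $f\ge g^m$ for a fixed $m$, in polynomial time, with a constant depending only on $m$:*
$$k=O\Big(K(T)\,\ln\frac n\delta\Big).$$

(c) *For arbitrary $f$, with $m=\max(2,\lceil\ln f/\ln g\rceil)$, in time $n^{O(m)}k$:*
$$k=O\Big(K(T)^{1+C\sqrt g}\,\ln K(T)\,\ln\frac n\delta\Big).$$

*Proof.* Lemma 3(iii) gives $K_2(T)\le9(f+g^2)/f^2$, which proves (a). If $f\ge g^m$, then $\pi_e\ge g^m$ for every internal edge, so $K_m(T)\le2K(T)$. This proves (b). It also proves (c), because $K(T)\ge1/f\ge1/g\ge10^6$ implies $m\le\ln K(T)$. ∎

Bound (b) can be far smaller than bound (a). Take a caterpillar whose internal edges have mutation probability $f$. Give probability $f$ to one pendant edge at each end, and $g$ to all other pendant edges. Induction along the spine, using Lemma 3(i), gives $r\le4f$ and $s\le8gf$ for the clades cut off by internal edges. Hence $K(T)\le6/f$. If $f=g^m$, then (b) is of order $f^{-1}\log n$, whereas (a) is of order $f^{-2+2/m}\log n$.

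The table compares the orders of the guaranteed lengths for $g\le g_0$. The entries for [4] assume that the edge lengths lie on a grid with spacing of order $f$.

| trees | SQM, by (1) | method of [4] | Short Window Method |
|---|---|---|---|
| all, range $[f,g]$ | $f^{-2}(1-2g)^{-4\,depth}\log n$ | $f^{-2}\log n$ | $(f^{-1}+g^2f^{-2})\log n$ |
| all, range $\left[\frac1{\log n},\frac{\log\log n}{\log n}\right]$ | polylog, at least $\log^3n$ | $\log^3n$ | $\log^2n$ |
| the caterpillar, $f=g^m$, $m$ fixed | $f^{-2}\log n$ | $f^{-2}\log n$ | $f^{-1}\log n$ |

## 5 Lower bounds

The counting argument of [5] shows that $\Omega(\log n)$ sites are always needed. We now show that the other factors in Corollary 13(a) and (b) are needed too. The results of this section hold for all $g<1/2$.

Following Steel and Székely [14] and Fischer and Steel [6], we use the Hellinger affinity $\alpha(P,Q)=\sum_y\sqrt{P(y)Q(y)}$. It is multiplicative over independent sites, and it does not decrease when the data are processed. Also, $\sqrt{1-\alpha}$ is a metric.

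**Lemma 14.** *Let $P$ be the law of the leaf states on $T$, and let $Q$ be the law obtained by setting $p_e=0$ on an internal edge $e$. Then $-2\ln\alpha(P,Q)\le8p_e^2/\pi_e$.*

*Proof.* Write $P=(1-p_e)Q+p_eQ'$, where $Q'$ is the law given a mutation on $e$. Let $X,Y$ be the two sides of $e$, and put $h=s(X)\oplus s(Y)$. We first show that $Q'/Q\le1/h$ pointwise.

For an assignment to the leaves of a clade $Z$, let $\lambda_Z$ be its likelihood given root state $-1$, divided by its likelihood given root state $+1$. These ratios obey the recursion of Lemma 3(i), starting from $0$ or $\infty$ at the leaves. The map $\lambda\mapsto\rho\oplus\lambda$ is increasing and commutes with inversion. So induction gives $s(Z)\le\lambda_Z\le1/s(Z)$.

Now $Q'/Q=\lambda_X\oplus\lambda_Y$. The decreasing function $M(\lambda)=(1-\lambda)/(1+\lambda)$ satisfies $M(a\oplus b)=M(a)M(b)$ and $M(1/a)=-M(a)$. Thus $|M(Q'/Q)|\le M(h)$, which gives $Q'/Q\le1/h$.

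By Jensen's inequality,
$$\alpha^{-2}\le\sum\frac{P^2}{Q}=1+p_e^2\Big(\sum\frac{Q'^2}{Q}-1\Big)\le1+\frac{p_e^2}{h}.$$
Since $P\ge(1-p_e)Q$, we also have $\alpha^{-2}\le1+\rho_e$. Finally, $\pi_e\le\rho_e+h$ by (2), so
$$-2\ln\alpha\le\frac{\rho_e^2}{\max(\rho_e,h)}\le\frac{2\rho_e^2}{\pi_e}\le\frac{8p_e^2}{\pi_e}.\qquad∎$$

Call a method *$\delta$-reliable* if it returns a wrong tree with probability at most $\delta$ on every binary tree with mutation probabilities in $(0,g]$. Such a method may be randomized, and it may return *fail*. Some condition of this kind is needed for a lower bound on a single tree, since a method could otherwise return that tree without reading the data.

**Theorem 15.** *If a $\delta$-reliable method returns $T$ with probability at least $1-\delta$ from $k$ sites evolved on $T$, then*
$$k\ge\tfrac18\,K(T)\ln\frac1{4\delta}.$$

*Proof.* Let $e$ attain the maximum in $K(T)$, and take $P,Q$ as in Lemma 14. Interchange two subtrees across $e$, and let $p_e$ tend to zero. This exhibits $Q$ as a limit of laws of trees with a topology other than $T$. So under $Q$ the method returns $T$ with probability at most $\delta$.

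Passing to the event that the output is $T$ gives $\alpha(P,Q)^k\le2\sqrt\delta$. Now apply Lemma 14. ∎

By Theorem 12(i), the Short Window Method is $\delta$-reliable when $g\le g_0$. Suppose also that $f\ge g^m$ for a fixed $m$, that $n\ge8$, and that $\delta\le1/n$. Then Corollary 13(b) and Theorem 15 match. The least length at which a $\delta$-reliable method can recover $T$ with probability $1-\delta$ is $\Theta(K(T)\ln(1/\delta))$, even for a method designed for that particular tree.

Our last bound places no condition on the method.

**Theorem 16.** *Let $n\ge9$ and $0<f\le g<1/2$, and suppose that*
$$k\le\frac{f+g^2}{256f^2}\,\ln n .$$
*For every method, deterministic or randomized, there is a binary tree with mutation probabilities in $\{f,g\}$ which it recovers with probability at most $\exp\big(-\lfloor n/3\rfloor/(4\sqrt n)\big)$.*

*Proof.* Let $N=\lfloor n/3\rfloor$, and start with any binary tree on $n-2N$ leaves. Replace $N$ of its leaves by rooted three-leaf trees. The $i$th of these is $((a_i,b_i),c_i)$ or $((a_i,c_i),b_i)$, according to an independent fair coin. Give the stem of its cherry probability $f$, and give all other edges probability $g$.

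Reveal to the method the states at the internal vertices of the original tree. This can only help it. Multiply the states of each triple by the state at the revealed vertex from which it hangs. The data then consist of $N$ independent quartet experiments, one for each coin, together with variables independent of these.

Each quartet has pendant probabilities $g$ and internal probability $f$. By (2), its ratio $\pi$ is at least $\max(f,g^2)$. Put $I=f^2/(f+g^2)$. By Lemma 14, both possible laws of the quartet have affinity at least $1-8I$ with the law of the star. By the triangle inequality, their mutual affinity $\alpha$ is at least $1-32I$. Both laws dominate $1-f$ times the law of the star, so also $\alpha\ge1/2$. Hence $\alpha\ge e^{-64I}$.

For any two laws, the Cauchy-Schwarz inequality gives $\sum\min(P,Q)\ge\alpha(P,Q)^2/2$. So the best guess of one coin errs with probability at least $\alpha^{2k}/4\ge1/(4\sqrt n)$. By independence, all $N$ coins are guessed correctly with probability at most $(1-1/(4\sqrt n))^N$. Some outcome of the coins gives the required tree. ∎

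Together with Corollary 13(a), this determines the worst case sequence length for all $f\le g\le g_0$, however $f$ and $g$ vary with $n$. It is
$$\Theta\big((f+g^2)f^{-2}\log n\big).$$
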